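\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\title{Heterogeneous PCA and the approximation threshold $64/(9\pi^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous Principal Component Analysis seeks orthonormal vectors $x_1,\dots,x_m$ which maximize $\sum_j x_j^TM_jx_j$, where each component has its own covariance matrix $M_j$. The best known approximation ratio, $1/(2\sqrt2)\simeq0.354$, comes from an algorithm for a much more general problem. We show that the optimal polynomial time ratio tends to $64/(9\pi^2)\simeq0.7205$ as the number $d$ of components allotted to each matrix grows, unless $\mathrm{P}=\mathrm{NP}$. A polar rounding of the standard semidefinite relaxation achieves $64/(9\pi^2)-O(d^{-2/5})$, and any constant above $64/(9\pi^2)$ is NP-hard for every $d\ge1$. With no assumption on $d$, the rounding achieves $0.578$. The exact threshold for fixed $d$ remains open. All proofs replace the orthogonality constraint by the nuclear norm of a matrix of correlated components.
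\end{abstract}

\noindent\textbf{Keywords:} PCA, heterogeneous data, orthogonality constraints, semidefinite relaxation, polar decomposition, hardness of approximation.

\section{Introduction}

When data come from several sources, different components may have to be scored against different covariance matrices. Given positive semidefinite $n\times n$ matrices $M_1,\dots,M_m$ with $m\le n$, \emph{heterogeneous PCA} is the problem
\begin{equation}\label{opt}
\OPT=\max_{X^TX=I_m}f(X),\qquad f(X)=\sum_{j=1}^m x_j^TM_jx_j,\qquad X=[x_1\dots x_m].
\end{equation}
It was studied by Bolla et al.\ \cite{BMTZ}, and it is the subspace estimation step of heteroscedastic probabilistic PCA \cite{HGBF,GBB}. We say that an instance has \emph{multiplicity $d$} if each matrix of the list occurs in it at least $d$ times. Problem \eqref{opt} then assigns mutually orthogonal subspaces, of prescribed dimensions at least $d$, to several groups of data, so as to maximize the total explained variance. Every instance has multiplicity $1$.

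Problem \eqref{opt} is ordinary PCA when the $M_j$ are equal, and an assignment problem when they commute. For the general case, Gilman, Burer and Balzano \cite{GBB} introduced the relaxation
\begin{equation}\label{sdp}
\SDP=\max\Big\{\sum_j\tr(M_jC_j)\ :\ C_j\succeq0,\ \ \tr C_j=1,\ \ \sum_jC_j\preceq I\Big\}\ \ge\ \OPT .
\end{equation}
They proved that it is exact near generic commuting instances, and that it is not always exact.

The available worst case guarantees treat $f$ as an arbitrary convex quadratic function of $X$. The noncommutative Grothendieck rounding of Naor, Regev and Vidick \cite{NRV} gives the ratio $1/(2\sqrt2)$. Cory-Wright and Pauphilet \cite{CP} obtain $1/3$ from a smaller semidefinite program, and they point out that no guarantee specific to general instances of \eqref{opt} is known \cite[Section 1.3]{CP}. The hardness results of \cite{BRS,LLT} concern objectives which couple different columns, and we know of no inapproximability result for \eqref{opt}.

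We study here how well \eqref{opt} can be approximated, and how much \eqref{sdp} can lose. Both answers involve the mean of the quarter circle law:
\[
\kappa=\frac{8}{3\pi},\qquad \kappa^2=\frac{64}{9\pi^2}=0.7205\dots
\]
We prove that:
\begin{itemize}
\item[-] the relaxation can be rounded with ratio $0.578$ on every instance, and with ratio $\kappa^2-O(d^{-2/5})$ in multiplicity $d$ (Theorem \ref{thm-alg});
\item[-] for every $d$, it is NP-hard to achieve a constant ratio above $\kappa^2$ (Theorem \ref{thm-hard}), and the infimum of $\OPT/\SDP$ is at most $\kappa^2$ (Proposition \ref{prop-gap});
\item[-] if $M_j\preceq I$ and $\SDP=m$, then $\OPT\ge0.703\,m$ even for $d=1$ (Theorem \ref{thm-sat}).
\end{itemize}
So $\kappa^2$ is the approximation threshold for large multiplicities, and in that limit no polynomial time method improves on \eqref{sdp} unless $\mathrm{P}=\mathrm{NP}$.

The same constant is the limiting ratio of the Gaussian polar rounding of Bandeira, Kennedy and Singer \cite{BKS} for the little Grothendieck problem over the orthogonal group. As observed in \cite{CP}, that problem does not contain \eqref{opt}, and its analysis uses a rotation invariance which is absent here.

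Section \ref{sec-free} removes the orthogonality constraint. Section \ref{sec-round} describes the rounding and Section \ref{sec-hard} the reduction. Section \ref{sec-sat} deals with the case $\SDP=m$. The external results we use and the longer proofs are gathered in the Appendix.

\section{A formulation with correlated components}\label{sec-free}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For an $n\times m$ matrix $Y$, the polar factor $\polar(Y)$ maximizes $\tr(X^TY)$ under $X^TX=I_m$, and the maximum is $\|Y\|_*$.

Factor $M_j=A_jA_j^T$. To unconstrained loadings $z=(z_1,\dots,z_m)$ we associate the components $Y(z)=[A_1z_1\dots A_mz_m]$, which are correlated in general.

\begin{Lemma}[Elimination of the constraint]\label{lem-elim}
One has
\begin{equation}\label{free}
\OPT=\max_z\big\{2\|Y(z)\|_*-\|z\|^2\big\}=\max_{z\ne0}\frac{\|Y(z)\|_*^2}{\|z\|^2},
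\end{equation}
and the first maximum is attained with $\|z_j\|\le\|A_j\|$ for all $j$. Moreover, $f(\polar(Y(z)))\ge2\|Y(z)\|_*-\|z\|^2$ for every $z$.
\end{Lemma}

\begin{proof}
We have $x_j^TM_jx_j=\max_{z_j}\{2\langle x_j,A_jz_j\rangle-\|z_j\|^2\}$, with maximizer $A_j^Tx_j$. Hence $f(X)=\max_z\{2\tr(X^TY(z))-\|z\|^2\}$. Maximize over $X$ first. The second form follows by optimizing the scale of $z$.
\end{proof}

If the $z_j$ are unit vectors and only their lengths are then optimized in \eqref{free}, one gets $\max_X\sum_j\langle A_jz_j,x_j\rangle^2$. This is the optimal projected explained variance of Chavent and Chavent \cite{CC}, who use this exchange of maximizations when all the $A_j$ are proportional; see also \cite{JNRS}.

We shall often evaluate nuclear norms through the identity
\begin{equation}\label{logdet}
\|Y\|_*=\frac1\pi\int_0^\infty\log\det\big(I+Y^TY/s^2\big)\,ds ,
\end{equation}
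which is checked on each singular value. The integrand will be compared with
\[
\varphi(t)=\min_{x>0}\big\{\log(1+x/t)+x-1-\log x\big\},\qquad t>0 .
\]

\begin{Lemma}[The function $\varphi$]\label{lem-phi}
The minimizer is the solution $x\in(0,1)$ of $t=x^2/(1-x)$, and $\varphi(t)=x-1-2\log x$. Moreover $\frac1\pi\int_0^\infty\varphi(s^2)\,ds=\kappa$.
\end{Lemma}

\begin{proof}
The first claim follows by differentiation. With $s=x/\sqrt{1-x}$, integration by parts gives $\int\varphi\,ds=-\int s\,d\varphi=\int_0^1(2-x)(1-x)^{-1/2}dx=8/3$.
\end{proof}

\section{Polar rounding of the relaxation}\label{sec-round}

Fix a symmetric probability law of variance $1$, called the \emph{coefficient law}, and an accuracy $\eta\ge0$. The algorithm, stated in real arithmetic, has three steps:
\begin{enumerate}
\item \textbf{Step 1}: compute a feasible point $(C_j)$ of \eqref{sdp} of value at least $(1-\eta)\SDP$. Average the $C_j$ over each group of equal matrices $M_j$. This keeps the value and ensures $C_j\preceq I/d$.
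\item \textbf{Step 2}: diagonalize $C_j=\sum_\alpha\lambda_{j\alpha}v_{j\alpha}v_{j\alpha}^T$, draw independent coefficients $\xi_{j\alpha}$, and set
\begin{equation}\label{gj}
g_j=\sum_\alpha\sqrt{\lambda_{j\alpha}}\,\xi_{j\alpha}v_{j\alpha}.
\end{equation}
\item \textbf{Step 3}: return $X=\polar[M_1g_1\dots M_mg_m]$.
\end{enumerate}

We call a \emph{square} random matrix $G$ \emph{$d$-balanced} if its columns are independent, of the form \eqref{gj}, with covariances satisfying
\[
\tr C_j=1,\qquad\sum_jC_j=I,\qquad C_j\preceq I/d .
\]
The next lemma reduces the analysis to such matrices. Its use of the dual solution follows \cite[Lemma 7]{CP}.

\begin{Lemma}[Rounding]\label{lem-round}
Let $0<c\le1$ be such that every $d$-balanced matrix $G$ satisfies
\begin{equation}\label{cond}
\E\,(GG^T)^{1/2}\succeq cI,\qquad\E\,\big[(G^TG)^{1/2}\big]_{jj}\ge c\quad\text{for all }j .
\end{equation}
Then $\E f(X)\ge(c^2-2\sqrt\eta)\,\SDP$ on every instance of multiplicity $d$.
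\end{Lemma}

See Section \ref{pf-round} for the proof. We now specify two coefficient laws.

\paragraph{Gaussian coefficients.} For large $d$, a balanced Gaussian matrix is close to its free model in the sense of \cite{BBvH}, whatever the $C_j$ are. The singular values of that model follow the quarter circle law.

\begin{Lemma}[Gaussian coefficients]\label{lem-gauss}
For the standard Gaussian law, \eqref{cond} holds with $c=\kappa-\frac{22}{3\pi}\,d^{-2/5}$.
\end{Lemma}

\paragraph{Semicircular coefficients.} For small $d$ the $C_j$ may have low rank, and no limit theorem applies. We then use the semicircle law on $[-2,2]$, whose even moments are $1,2,5,14,\dots$ With this choice the first three moments of $GG^T$ are exactly those of the free model, and the fourth is at most $15I$.

\begin{Lemma}[Semicircular coefficients]\label{lem-semi}
For the semicircle law and every $d\ge1$, \eqref{cond} holds with $c^2=(10+2\sqrt5)/25=0.5788\dots$
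\end{Lemma}

These lemmas are proved in Sections \ref{pf-gauss} and \ref{pf-semi}. Since $2\kappa\cdot\frac{22}{3\pi}<4$, taking $\eta=\eps^2/4$ and the better of the two laws gives:

\begin{Theorem}\label{thm-alg}
Let
\[
\rho_d=\max\Big\{\frac{10+2\sqrt5}{25}\ ,\ \frac{64}{9\pi^2}-4d^{-2/5}\Big\}.
\]
For every $\eps>0$, a randomized polynomial time algorithm returns, on every instance of multiplicity $d$, orthonormal vectors with $\E f(X)\ge(\rho_d-\eps)\,\SDP$. In particular $\rho_d\,\SDP\le\OPT\le\SDP$.
\end{Theorem}

\section{Hardness of approximation}\label{sec-hard}

\begin{Theorem}\label{thm-hard}
Fix $d\ge1$ and $\eps>0$. Given an instance of multiplicity $d$ with $m=n$, in which the $M_j$ are rational orthogonal projectors, it is NP-hard to distinguish $\OPT=n$ from $\OPT\le(\kappa^2+\eps)\,n$.
\end{Theorem}

We reduce from Label Cover. An instance is a simple bipartite graph with edge set $\mathcal E$, whose left vertices $u$ have degree $D$ and whose right vertices $v$ have degree $D'$. Each edge $e=(u,v)$ carries a map $\pi_e$ from $\{1,\dots,L\}$ to itself. A labeling $(a_u),(b_v)$ satisfies $e$ if $\pi_e(a_u)=b_v$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We fix an ordering of the edges at each vertex.

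\subsection{The construction}

We attach an orthogonal matrix to each right label. Consistent labels will produce orthonormal components. Inconsistent labels will produce sums of many unrelated orthogonal matrices, which behave like Gaussian matrices.

Let $N\ge L$ be an integer and $n=|\mathcal E|Nd$. The coordinates of $\R^n$ are indexed by $(e,\tau,k)\in\mathcal E\times\mathbb Z_N\times\{1,\dots,d\}$, with basis vectors $\mathbf 1_{(e,\tau,k)}$. The \emph{block} of a right vertex $v$ consists of the $r=D'Nd$ coordinates with $e\ni v$. For each label $b$, let $O_{v,b}$ be an $r\times r$ orthogonal matrix acting on this block, to be chosen later.

Fix also a rational orthogonal $D\times D$ matrix $F$ with $F_{ei}^2\le4/D$. One exists because the discrete cosine matrix has squared entries at most $2/D$, and rational matrices are dense in the orthogonal group. At each left vertex we index the rows of $F$ by the incident edges.

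The $n$ components are indexed by $j=(u,i,\tau,k')$, with $i\le D$, $\tau\in\mathbb Z_N$ and $k'\le d$. The matrix $A_j$ has the $Ld$ unit columns
\begin{equation}\label{cols}
w_j^{a,k}=\sum_{e=(u,v)}F_{ei}\;O_{v,\pi_e(a)}\,\mathbf 1_{(e,\tau+a,k)},\qquad a\le L,\quad k\le d ,
\end{equation}
where the sum runs over the edges at $u$. We let $M_j$ be the orthogonal projector on the range of $A_j$. It does not depend on $k'$, so the instance has multiplicity $d$. As before $Y(z)=[A_jz_j]_j$, and we set
\[
\mathcal Z=\{z:\ \|z_j\|^2\le2\text{ for all }j\}.
\]

\subsection{Choice of the orthogonal matrices}

We denote by $\tilde Y(z)$ the random matrix $Y(z)$ obtained when the $O_{v,b}$ are independent and Haar distributed on the orthogonal group.

\begin{Lemma}[Random matrices]\label{lem-haar}
For every $\eps>0$ there is $\delta>0$, depending only on $\eps$, with the following property. If the Label Cover instance has value at most $\delta$, and $N$ is large enough in terms of $\eps,D,L,d$, then
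\[
\E\|\tilde Y(z)\|_*\le\kappa\sqrt n\,\|z\|+\eps n\qquad\text{for all }z\in\mathcal Z .
\]
\end{Lemma}

\begin{Lemma}[Deterministic matrices]\label{lem-det}
Fix $\eps,D,D',L,d$, and then any sufficiently large $N$. There is a deterministic polynomial time algorithm which, given a Label Cover instance with these parameters, chooses rational orthogonal matrices $O_{v,b}$ such that:
\begin{itemize}
\item[(a)] $\|A_j^TA_j-I\|\le\eps$ for all $j$;
\item[(b)] $\|Y(z)\|_*\le\E\|\tilde Y(z)\|_*+3\eps n$ for all $z\in\mathcal Z$.
\end{itemize}
\end{Lemma}

The proofs are given in Sections \ref{pf-haar} and \ref{pf-det}.

\begin{proof}[Proof of Theorem \ref{thm-hard}]
Let $\eps<1$. Take $\delta$ from Lemma \ref{lem-haar}, then $D,D',L$ from Theorem \ref{thm-lc}, then a constant $N$ large enough for both lemmas. Choose the $O_{v,b}$ by Lemma \ref{lem-det}.

Suppose that a labeling satisfies all edges. For $j=(u,i,\tau,k')$ put $x_j=w_j^{a_u,k'}$. The vectors $\sum_{e\ni u}F_{ei}\mathbf 1_{(e,\tau+a_u,k')}$ form an orthonormal basis of $\R^n$, and the $x_j$ are their images under the single orthogonal matrix $\bigoplus_vO_{v,b_v}$. As $x_j$ lies in the range of $M_j$, we get $\OPT=n$.

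Suppose now that the value is at most $\delta$. By (a), $\|M_j-A_jA_j^T\|\le\eps$ and $\|A_j\|^2\le2$. Lemma \ref{lem-elim} applied to the matrices $A_jA_j^T$, followed by (b) and Lemma \ref{lem-haar}, gives
\begin{equation}\label{sound}
\OPT\le\eps n+\max_{z\in\mathcal Z}\big\{2\kappa\sqrt n\,\|z\|+8\eps n-\|z\|^2\big\}\le(\kappa^2+9\eps)\,n .
\end{equation}
It remains to rename $\eps$.
\end{proof}

The construction also limits the relaxation, with no complexity assumption.

\begin{Proposition}\label{prop-gap}
For every $d\ge1$ and $\eps>0$ there is an instance of multiplicity $d$, made of projectors, with $\SDP=m$ and $\OPT\le(\kappa^2+\eps)\,m$.
\end{Proposition}

\begin{proof}
Take $\delta$ as above and $L\ge2/\delta$. Put independent uniform bijections $\pi_e$ on the complete bipartite graph $K_{D,D}$. Each of the $L^{2D}$ labelings satisfies more than a fraction $\delta$ of the edges with probability at most $e^{-\delta^2D^2/2}$. So for large $D$ some choice has value at most $\delta$, and \eqref{sound} holds.

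The matrices $C_j=A_jA_j^T/(Ld)$ satisfy $\tr C_j=\tr(M_jC_j)=1$. Let $J_e$ be the projector on the coordinates of the edge $e$. As $F$ is orthogonal and each $\pi_e$ is a bijection,
\[
\sum_jC_j=\frac1L\sum_{e=(u,v)}\sum_aO_{v,\pi_e(a)}J_eO_{v,\pi_e(a)}^T=\frac1L\sum_{v,b}O_{v,b}\Big(\sum_{e\ni v}J_e\Big)O_{v,b}^T=I .\qedhere
\]
\end{proof}

\section{Saturated instances}\label{sec-sat}

We call an instance \emph{saturated} if $M_j\preceq I$ for all $j$ and $\SDP=m$. The instances of Proposition \ref{prop-gap} are of this kind. On this class the constant $\kappa^2$ is nearly sharp already for $d=1$.

\begin{Theorem}\label{thm-sat}
Every saturated instance satisfies $\OPT\ge0.703\,m$.
\end{Theorem}

This is an existence statement, and we do not claim an efficient rounding with this ratio. It comes from controlling the integrand of \eqref{logdet} at two points at once.

\begin{Lemma}[Two determinants]\label{lem-two}
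Let $(C_j)$ be feasible for \eqref{sdp} and let $t_1,t_2>0$. There are vectors $y_j$ in the range of $C_j$ such that $Y=[y_1\dots y_m]$ satisfies $\|Y\|_F^2\le m$ and
\[
\log\det(I+Y^TY/t)\ge m\,\varphi(t)\qquad\text{for }t=t_1\text{ and }t=t_2 .
\]
\end{Lemma}

\begin{Lemma}[A scalar inequality]\label{lem-scalar}
For all $\sigma\ge0$,
\[
\log(1+72\sigma^2)+10\log(1+4\sigma^2/9)\le8.06\,\sigma .
\]
\end{Lemma}

Both lemmas are proved in Section \ref{pf-two}.

\begin{proof}[Proof of Theorem \ref{thm-sat}]
Apply Lemma \ref{lem-two} to an optimal $(C_j)$ with $t_1=1/72$ and $t_2=9/4$. These values correspond to $x=1/9$ and $x=3/4$ in Lemma \ref{lem-phi}. Summing Lemma \ref{lem-scalar} over the singular values of $Y$ gives
\[
8.06\,\|Y\|_*\ge m\Big(2\log9-\frac89+20\log\frac43-\frac52\Big)\ge6.759\,m .
\]
By saturation, $M_j$ is the identity on the range of $C_j$. So $Y=Y(z)$ for $A_j=M_j^{1/2}$ and $z_j=y_j$. Formula \eqref{free} then yields $\OPT\ge(6.759/8.06)^2m\ge0.703\,m$.
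\end{proof}

\section{Conclusion}

The table summarizes our bounds on the worst case value of $\OPT/\SDP$.
\begin{center}
\begin{tabular}{lll}
\hline
Instances & Lower bound & Upper bound\\
\hline
multiplicity $d$ & $\kappa^2-4d^{-2/5}$ & $\kappa^2=0.7205\dots$\\
saturated & $0.703$ & $\kappa^2$\\
arbitrary & $0.578$ & $\kappa^2$\\
\hline
\end{tabular}
\end{center}
The first and last lower bounds are achieved by polar rounding, and improving on $\kappa^2$ by any method is NP-hard for every $d$. This determines the approximability of heterogeneous PCA as $d\to\infty$. For fixed $d$, and in particular for $d=1$, we have not proved that $\kappa^2$ itself can be reached.

\section{Appendix}

\subsection{Results from the literature}

The first statement is the standard consequence of the PCP theorem and of parallel repetition \cite{Raz}, in the regular form of \cite{Feige}.

\begin{Theorem}\label{thm-lc}
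For every $\delta>0$ there are $D,D',L$ such that it is NP-hard to distinguish Label Cover instances with these parameters and value $1$ from those of value at most $\delta$.
\end{Theorem}

\begin{Theorem}[{\cite[Theorem 2.8]{BBvH}}]\label{thm-bbvh}
Let $H=\sum_\alpha\xi_\alpha H_\alpha$, with symmetric matrices $H_\alpha$ and independent standard Gaussian $\xi_\alpha$. Let $H_{\rm free}=\sum_\alpha H_\alpha\otimes s_\alpha$, where $(s_\alpha)$ is a free semicircular family with trace $\tau$. Let $\mathrm{Cov}(H)$ be the covariance matrix of the entries of $H$. For $s>0$,
\[
\big\|\E(\mathrm is-H)^{-1}-(\mathrm{id}\otimes\tau)(\mathrm is-H_{\rm free})^{-1}\big\|\le\|\mathrm{Cov}(H)\|\,\|\E H^2\|\,s^{-5}.
\]
\end{Theorem}

\begin{Theorem}[{\cite[Theorem 5.17]{Meckes}}]\label{thm-conc}
Let $\Phi$ be a function of finitely many independent matrices, each uniformly distributed on one of the two components of the orthogonal group of size $r>2$. If $\Phi$ is $\ell$-Lipschitz for the joint Frobenius norm, then $\Pr(\Phi\ge\E\Phi+\theta)\le e^{-(r-2)\theta^2/(24\ell^2)}$ for $\theta>0$.
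\end{Theorem}

Finally, a real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. We use the following facts, for which see \cite{Wagner}. The polynomial $\det(I+\sum_jx_jC_j)$ is stable when all $C_j\succeq0$. Applying $1+\partial/\partial x_j$ to a stable polynomial, or giving a real value to one of its variables, yields a stable polynomial or zero. A stable polynomial in one variable has only real roots.

\subsection{Proof of Lemma \ref{lem-round}}\label{pf-round}

Replacing $\tr C_j=1$ by $\tr C_j\le1$ does not change the value of \eqref{sdp}. Indeed the missing traces can be restored by adding multiples of $I-\sum_jC_j$, because $m\le n$, and this cannot decrease the objective. The new program is strictly feasible. By duality there are $K\succeq0$ and $\nu_j\ge0$ with
\[
R_j:=K+\nu_jI-M_j\succeq0,\qquad\tr K+\sum_j\nu_j=\SDP .
\]
Let $q=n+d$ and extend $K,M_j,C_j$ by zero to $\R^q$. For $m<j\le q$ put
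\[
M_j=0,\qquad\nu_j=0,\qquad C_j=\frac1{q-m}\Big(I_q-\sum_{i\le m}C_i\Big),
\]
and draw $g_j$ as in \eqref{gj}. Then $G=[g_1\dots g_q]$ is $d$-balanced, and $R_j=K+\nu_jI_q-M_j\succeq0$ for all $j\le q$. The matrix $W=[M_jg_j]_{j\le q}$ differs from that of Step 3 only by zero rows and columns.

Let $U=[u_1\dots u_q]=\polar(G)$, so that $GU^T=(GG^T)^{1/2}$ and $U^TG=(G^TG)^{1/2}$. Then
\[
\|W\|_*\ge\sum_ju_j^TM_jg_j=\tr\big(K(GG^T)^{1/2}\big)+\sum_j\nu_j\big[(G^TG)^{1/2}\big]_{jj}-\sum_ju_j^TR_jg_j .
\]
We have $\sum_ju_j^TR_ju_j\le\SDP$ and $\E\sum_jg_j^TR_jg_j=\SDP-\sum_j\tr(M_jC_j)\le\eta\,\SDP$. The Cauchy--Schwarz inequality and \eqref{cond} give $\E\|W\|_*\ge(c-\sqrt\eta)\,\SDP$.

Apply Lemma \ref{lem-elim} with $A_j=M_j^{1/2}$ and $z_j=cM_j^{1/2}g_j$. As $\E\|z\|^2\le c^2\SDP$, we obtain $\E f(X)\ge(2c(c-\sqrt\eta)-c^2)\,\SDP\ge(c^2-2\sqrt\eta)\,\SDP$. \qed

\subsection{Proof of Lemma \ref{lem-gauss}}\label{pf-gauss}

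Let $H=\left(\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\right)$. The diagonal blocks of $|H|$ are $(GG^T)^{1/2}$ and $(G^TG)^{1/2}$, so it suffices to bound $\E|H|$ from below.

As $G$ is balanced, $\E H^2=I$. The coefficient matrices of the $\xi_{j\alpha}$ in $H$ are orthogonal for the Frobenius product, with squared norms $2\lambda_{j\alpha}$. Hence $\|\mathrm{Cov}(H)\|\le2/d$.

In the free Wick formula for $(\mathrm{id}\otimes\tau)H_{\rm free}^{2l}$, each noncrossing pairing contributes $I$: remove adjacent pairs one at a time, using $\sum_\alpha H_\alpha^2=I$. So $(\mathrm{id}\otimes\tau)h(H_{\rm free})=\E h(\xi)\,I$ for continuous $h$, where $\xi$ has the semicircle law. Put
\[
\Psi(s)=\E\,s^2(s^2+H^2)^{-1},\qquad\psi(s)=\E\,\frac{s^2}{s^2+\xi^2}.
\]
Taking imaginary parts in Theorem \ref{thm-bbvh} gives $\Psi(s)\preceq\big(\psi(s)+2/(ds^4)\big)I$. The function $\Psi$ is nondecreasing, and $0\le\psi(s)\le s$ because the density of $\xi$ is at most $1/\pi$.

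Now $|x|=\frac2\pi\int_0^\infty\big(1-\frac{s^2}{s^2+x^2}\big)ds$ and $\E|\xi|=\kappa$. Splitting the integral at $s_0=d^{-1/5}$,
\[
\kappa I-\E|H|=\frac2\pi\int_0^\infty\big(\Psi-\psi I\big)\,ds\preceq\frac2\pi\Big(s_0^2+\frac2{ds_0^3}+\frac2{3ds_0^3}\Big)I=\frac{22}{3\pi}\,d^{-2/5}I .\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem-semi}}\label{pf-semi}

\paragraph{One column.} Let $P_j=g_jg_j^T-C_j$ and $\omega_j=\tr C_j^2\le1$. We drop the index $j$ for the moment. In the eigenbasis of $C$,
\[
P_{\alpha\beta}=\sqrt{\lambda_\alpha\lambda_\beta}\;\zeta_{\alpha\beta},\qquad\zeta_{\alpha\beta}=\xi_\alpha\xi_\beta-1_{\alpha=\beta}.
\]
The semicircular moments give $\E(\xi^2-1)^l=1,1,3$ for $l=2,3,4$, and $\E\xi^2(\xi^2-1)^l=1,2$ for $l=1,2$. Going through the possible coincidences of indices, we find for all $\alpha,\beta,\gamma,\delta$:
\[
\E\zeta_{\alpha\beta}^2=1,\qquad\E\zeta_{\alpha\beta}\zeta_{\beta\gamma}\zeta_{\gamma\alpha}=1,\qquad\E\zeta_{\alpha\beta}\zeta_{\beta\gamma}\zeta_{\gamma\delta}\zeta_{\delta\alpha}\le(1+1_{\alpha=\gamma})(1+1_{\beta=\delta}).
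\]
The last relation is an equality unless the four indices coincide. By sign symmetry, $\E P^l$ and $\E PCP$ are diagonal. As $\sum_\alpha\lambda_\alpha=1$, it follows that
\begin{equation}\label{one}
\E P^2=\E P^3=C,\qquad\E PCP=\omega C,\qquad\E P^4\preceq(1+\omega)(C+C^2).
\end{equation}

\paragraph{Moments of $GG^T$.} Let $S=GG^T$ and $T=S-I=\sum_jP_j$. The $P_j$ are independent and centered, so $\E T=0$, $\E T^2=\E T^3=I$, and
\[
\E T^4=\sum_j\E P_j^4+\sum_{i\ne j}\big(C_jC_i+\E P_jC_iP_j+\E(P_jP_i)^2\big).
\]
Every real square matrix $Z$ satisfies $Z^2+(Z^T)^2\preceq ZZ^T+Z^TZ$. With $Z=P_jP_i$, this bounds the sum of the last terms by $\sum_{i\ne j}\E P_jC_iP_j$. Using $\sum_{i\ne j}C_i=I-C_j$ and \eqref{one},
\[
\E T^4\preceq\sum_j\big[(1+\omega_j)(C_j+C_j^2)+C_j-C_j^2+2(1-\omega_j)C_j\big]=\sum_j\big[4C_j-\omega_j(C_j-C_j^2)\big]\preceq4I .
\]
Therefore $\E S=I$, $\E S^2=2I$, $\E S^3=5I$ and $\E S^4\preceq15I$.

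\paragraph{Moments of $G^TG$.} Fix $j$ and put $\theta_l=\E g_j^TT^lg_j=\tr(C_j\E T^l)+\E\tr(P_jT^l)$. Then $\theta_0=\theta_1=1$ and $\theta_2=2$. In the same way as above,
\[
\theta_3=1+\tr\E P_j^4+\sum_{i\ne j}\big(2\tr(C_jC_i)+\E\tr(P_jP_i)^2\big)\le1+(1+\omega_j)^2+3(1-\omega_j)\le5 .
\]
Since $[(G^TG)^{l+1}]_{jj}=g_j^T(I+T)^lg_j$, the expectations of $[(G^TG)^l]_{jj}$ for $l=1,2,3,4$ are again $1$, $2$, $5$ and at most $15$.

\paragraph{Quadrature.} Let $\lambda_\pm=(5\pm\sqrt5)/2$, whose sum and product both equal $5$. Let $h(\lambda)=\sum_{l=0}^3h_l\lambda^l$ be the Hermite interpolant of $\lambda^{-1/2}$ with double nodes $\lambda_\pm$. The fourth derivative of $\lambda^{-1/2}$ is positive, so $\lambda h(\lambda)\le\sqrt\lambda$ on $[0,\infty)$. Its third derivative is negative, so $h_3<0$. Hence \eqref{cond} holds with $c=h_0+2h_1+5h_2+15h_3$.

The measure with mass $1/\lambda_\pm$ at $\lambda_\pm$ has moments $1,2,5,15$ of orders $0$ to $3$. So $c=\lambda_+^{-3/2}+\lambda_-^{-3/2}$, and $c^2=\frac25+\frac2{5\sqrt5}=\frac{10+2\sqrt5}{25}$. \qed

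\subsection{Proof of Lemma \ref{lem-haar}}\label{pf-haar}

Fix $z\in\mathcal Z$, $z\ne0$. By \eqref{cols}, the rows of $Y(z)$ in the block of $v$ form the matrix $\sum_bO_{v,b}T_{v,b}$, where the $r\times n$ matrices $T_{v,b}$ are deterministic. The column $j=(u,i,\tau,k')$ of $T_{v,b}$ vanishes unless $e=(u,v)$ is an edge, in which case it equals
\[
F_{ei}\sum_{a\in\pi_e^{-1}(b)}\sum_kz_j^{a,k}\,\mathbf 1_{(e,\tau+a,k)} .
\]
These basis vectors are distinct because $N\ge L$. Hence $\sum_{v,b}\|T_{v,b}\|_F^2=\|z\|^2$.

For fixed $b$, stack the $T_{v,b}$ over $v$. The resulting matrix has at most $DLd$ nonzero entries in each row and each column, all bounded by $\sqrt2$, so its norm is at most $\sqrt2DLd$. For any choice of the $O_{v,b}$ we thus have
\begin{equation}\label{Lambda}
\|Y(z)\|\le\Lambda:=\sqrt2DL^2d .
\end{equation}

\paragraph{Right labels are spread out.} Define
\[
\mu_u(a)=\frac1{DNd}\sum_{j\text{ at }u}\sum_k(z_j^{a,k})^2,\qquad\mu_v(b)=\frac1r\|T_{v,b}\|_F^2\le\frac4{D'}\sum_{e=(u,v)}\mu_u\big(\pi_e^{-1}(b)\big),
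\]
where the last sum runs over the edges at $v$. The total masses of $\mu_u$ and $\mu_v$ are at most $2$ and $8$. Label the vertices independently, with probabilities at least $\mu_u/2$ and $\mu_v/8$. The expected fraction of satisfied edges is at most $\delta$, so
\begin{equation}\label{spread}
\operatorname*{avg}_v\|\mu_v\|_2^2\le4\operatorname*{avg}_{e=(u,v)}\sum_b\mu_v(b)\,\mu_u\big(\pi_e^{-1}(b)\big)\le64\,\delta .
\end{equation}

\paragraph{Conditional covariances.} Let $y_1^T,\dots,y_n^T$ be the rows of $\tilde Y(z)$, listed block by block. If row $p$ lies in the block of $v$, then $y_p=\sum_bT_{v,b}^To_b$, where $o_b^T$ is the corresponding row of $O_{v,b}$. Thus $Q_p:=\E y_py_p^T=\frac1r\sum_bT_{v,b}^TT_{v,b}$ has norm at most $\Lambda^2/r$, and
\begin{equation}\label{Qp}
\sum_p\tr Q_p=\|z\|^2\le2n,\qquad\sum_p\|Q_p\|_F^2\le2n\Lambda^2/r .
\end{equation}
Condition on all earlier rows of all the Haar matrices. Let $h$ be the number of rows left in the block, row $p$ included. The $o_b$ are then independent and uniform on the unit spheres of subspaces of dimension $h$, with projectors $\Pi_b$. So the conditional expectation of $y_py_p^T-Q_p$ is
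\[
\Delta_p=\sum_bT_{v,b}^T\Big(\frac{\Pi_b}h-\frac Ir\Big)T_{v,b},
\]
a sum of independent centered matrices.

Consider one term, with $T=T_{v,b}$ and $W=TT^T$. For two distinct rows $o^T,o'^T$ of a Haar matrix,
\[
\beta:=\E(o^TWo)^2=\frac{(\tr W)^2+2\|W\|_F^2}{r(r+2)},\qquad\beta+(r-1)\,\E(o^TWo')^2=\frac{\|W\|_F^2}r .
\]
The first identity gives $\|W\|_F^2/r^2\le\beta\le3\mu_v(b)^2$. The second then gives $\E(o^TWo')^2\le\|W\|_F^2/r^2$. Writing $\Pi_b$ as a sum of $h$ terms $oo^T$, we get $\E\|T^T\Pi_bT/h\|_F^2\le\beta/h+\|T^TT/r\|_F^2$. Subtracting the squared norm of the mean and summing over $b$,
\begin{equation}\label{Delta}
\E\|\Delta_p\|_F^2\le3\|\mu_v\|_2^2/h .
\end{equation}

\paragraph{Replacing the rows one at a time.} Fix $t>0$ and $x\in(0,1]$, and put
\[
S_p=tI+\sum_{l<p}y_ly_l^T+x\sum_{l>p}Q_l,\qquad B_p=S_p^{-1}\preceq I/t .
\]
For $w\ge0$ one has $w-w^2/2\le\log(1+w)\le xw+x-1-\log x$. Therefore
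\begin{align*}
\log\det(S_p+y_py_p^T)&-\log\det(S_p+xQ_p)=\log(1+y_p^TB_py_p)-\log\det(I+xB_pQ_p)\\
&\le x-1-\log x+x\tr\big(B_p(y_py_p^T-Q_p)\big)+\frac{\|Q_p\|_F^2}{2t^2}.
\end{align*}
The trace has expectation $\E\tr(B_p\Delta_p)$.

Define $B_p^0$ like $B_p$, but omit the terms $y_ly_l^T$ from the current block. It is independent of $\Delta_p$, so $\E\tr(B_p^0\Delta_p)=0$. Moreover $B_p^0-B_p$ has rank at most $r$ and norm at most $1/t$. By \eqref{Delta},
\[
|\E\tr(B_p\Delta_p)|\le\sqrt{3r/h}\;\|\mu_v\|_2/t .
\]
Summing over $h\le r$ and over the $n/r$ blocks, and using \eqref{spread}, gives at most $28\sqrt\delta\,n/t$.

The differences of logarithms telescope, since $S_p+y_py_p^T=S_{p+1}+xQ_{p+1}$. Let $\varrho=\|z\|^2/n$. By concavity, $\log\det(I+x\sum_pQ_p/t)\le n\log(1+x\varrho/t)$. We choose for $x$ the minimizer in $\varphi(t/\varrho)$ and use \eqref{Qp}:
\begin{equation}\label{each-t}
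\frac1n\,\E\log\det\big(I+\tilde Y^T\tilde Y/t\big)\le\varphi(t/\varrho)+\frac{28\sqrt\delta}t+\frac{\Lambda^2}{rt^2}.
\end{equation}

\paragraph{Integration.} By concavity again, the left side of \eqref{each-t} is also at most $\log(1+2/t)$. In \eqref{logdet} we use this bound for $s<s_0$ and \eqref{each-t} for $s\ge s_0$. With Lemma \ref{lem-phi},
\[
\frac1n\,\E\|\tilde Y\|_*\le\kappa\sqrt\varrho+\int_0^{s_0}\log(1+2/s^2)\,ds+\frac{28\sqrt\delta}{s_0}+\frac{\Lambda^2}{rs_0^3}.
\]
Choose $s_0$, then $\delta$, then $N$, so that each of the last three terms is at most $\eps/3$. \qed

\subsection{Proof of Lemma \ref{lem-det}}\label{pf-det}

Here $\gamma$ denotes positive constants which depend on $\eps,D,D',L,d$, but neither on $N$ nor on the instance.

\paragraph{Localization.} Choose a polynomial $P$ with $|P(\lambda)-\sqrt\lambda|\le\eps$ on $[0,\Lambda^2]$. Let $\Phi_v(z,O)$ be the trace of the diagonal block of $P(Y(z)Y(z)^T)$ indexed by $v$. By \eqref{Lambda},
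\begin{equation}\label{local}
\Big|\,\|Y(z)\|_*-\sum_v\Phi_v(z,O)\Big|\le\eps n\qquad\text{for all }z\in\mathcal Z\text{ and all }O .
\end{equation}
The block $(v,v')$ of $YY^T$ vanishes unless $v$ and $v'$ have a common neighbor. So $\Phi_v$ involves only the loadings and the matrices attached to the ball of radius $R=2\deg P$ around $v$. These are at most $\gamma N$ coordinates of $z$ and at most $\gamma$ matrices. The matrix $Y$ is bilinear in $(z,O)$ and all its factors have operator norm at most $\gamma$. With the norms restricted to the ball, this gives
\[
|\Phi_v(z,O)-\Phi_v(z,O')|\le\gamma\sqrt N\,\|O-O'\|_F,\qquad|\Phi_v(z,O)-\Phi_v(z',O)|\le\gamma N\|z-z'\|_\infty .
\]

\paragraph{One ball.} Let the matrices in the ball be independent and Haar distributed, and write $\bar\Phi_v(z)=\E\Phi_v(z,O)$. Changing the sign of a row exchanges the two components of the orthogonal group and moves a matrix by $2$. So conditioning on the determinants changes the mean of $\Phi_v$ by at most $\gamma\sqrt N$.

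For fixed $z$ and large $N$, Theorem \ref{thm-conc} now shows that $\Phi_v\le\bar\Phi_v+\eps r/2$, except with probability $e^{-N^2/\gamma}$. Take a union bound over a net of small constant mesh for $\|\cdot\|_\infty$, which has $e^{\gamma N}$ points. With probability tending to $1$ as $N\to\infty$,
\begin{equation}\label{good1}
\max_{z\in\mathcal Z}\big(\Phi_v(z,O)-\bar\Phi_v(z)\big)<\eps r .
\end{equation}
An entry of a Haar matrix exceeds $\eps/(2Ld)$ in absolute value with probability at most $2e^{-N/\gamma}$. So, also with probability tending to $1$,
\begin{equation}\label{good2}
\text{all entries of }O_{v,b}^TO_{v,b'},\ b\ne b',\text{ have absolute value less than }\eps/(Ld).
\end{equation}

\paragraph{All balls.} Color the right vertices greedily with $\gamma$ colors, so that distinct vertices at distance at most $2R$ get different colors $\chi(v)$. Draw one independent Haar matrix $\Omega_{\chi,b}$ for each color and each label, and set $O_{v,b}=\Omega_{\chi(v),b}$. Inside any ball of radius $R$ the matrices are still independent.

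The events \eqref{good1} and \eqref{good2} are determined by the list $\Omega$ and by the type of the ball, that is, its graph, edge orderings, maps $\pi_e$ and colors. There are at most $\gamma$ types over all instances. For large $N$, a single list $\Omega$ therefore satisfies \eqref{good1} and \eqref{good2} for all types. Both conditions are open, so the list can be taken rational. It does not depend on the instance and is built into the algorithm.

Summing \eqref{good1} over $v$ and applying \eqref{local} to $Y$ and to $\tilde Y$ proves (b). For (a), note that
\[
\langle w_j^{a,k},w_j^{a',k''}\rangle=\sum_{e=(u,v)}F_{ei}^2\,\big[O_{v,\pi_e(a)}^TO_{v,\pi_e(a')}\big]_{(e,\tau+a,k),(e,\tau+a',k'')}.
\]
If $(a,k)\ne(a',k'')$, the terms with $\pi_e(a)=\pi_e(a')$ vanish and the others are bounded by \eqref{good2}. So the $Ld\times Ld$ matrix $A_j^TA_j-I$ has entries at most $\eps/(Ld)$ in absolute value, which proves (a). \qed

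\subsection{Proofs of Lemmas \ref{lem-two} and \ref{lem-scalar}}\label{pf-two}

\paragraph{Lemma \ref{lem-two}.} We combine the capacity argument of Gurvits \cite{Gurvits} with the usual rank reduction for semidefinite programs \cite{Pataki}. Define
\[
p_0(x)=\det\Big(I+\frac1t\sum_jx_jC_j\Big),\qquad p_j=\Big(1+\frac{\partial}{\partial x_j}\Big)p_{j-1}\Big|_{x_j=0},\qquad\mathcal P_t(C)=p_m .
\]
The number $\mathcal P_t(C)$ is the sum of the coefficients of the square-free monomials of $p_0$, so it is affine in each $C_j$. If all $C_j$ have rank at most one, then $p_0$ has no other monomials and $\mathcal P_t(C)=\det(I+\sum_jC_j/t)$.

Each $p_j$ is stable, with nonnegative coefficients (by the Cauchy--Binet formula) and positive constant term. Fix positive $x_{j+1},\dots,x_m$. As a function of $x=x_j$,
\[
p_{j-1}=\alpha\prod_i(1+\beta_ix)\le\alpha e^{\beta x},\qquad\alpha>0,\quad\beta_i\ge0,\quad\beta=\sum_i\beta_i ,
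\]
while $p_j=\alpha(1+\beta)$. At $x=1/(1+\beta)$ this gives $p_j\ge p_{j-1}\,e^{x-1}/x$. Applying this for $j=m,\dots,1$,
\[
\log\mathcal P_t(C)\ge\inf_{x>0}\Big\{\log p_0(x)+\sum_j(x_j-1-\log x_j)\Big\}.
\]
Let $(u_k)$ be an orthonormal eigenbasis of $\sum_jx_jC_j$. The numbers $u_k^TC_ju_k$ sum to at most $1$ over $j$, and to $1$ over $k$. By concavity of the logarithm, $\log p_0(x)\ge\sum_j\log(1+x_j/t)$. Hence $\log\mathcal P_t(C)\ge m\varphi(t)$ for every $t>0$.

Suppose that some $C_j$ has rank at least $2$. The symmetric matrices supported on its range form a space of dimension at least $3$. This space contains a direction $\Delta\ne0$ along which $\mathcal P_{t_1}$ and $\mathcal P_{t_2}$ are both constant, and we may choose its sign so that $\tr\Delta\le0$. Then $\Delta$ has a negative eigenvalue. Move $C_j$ along $\Delta$ until its rank drops. Its trace does not increase and its range does not grow. After finitely many such moves, $C_j=y_jy_j^T$ for all $j$, and these vectors have the required properties. \qed

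\paragraph{Lemma \ref{lem-scalar}.} Let $\Gamma(\sigma)$ be the right side minus the left side. Then $\Gamma(0)=0$ and
\[
\Gamma'(\sigma)=8.06-\frac{144\sigma}{1+72\sigma^2}-\frac{80\sigma}{9+4\sigma^2}.
\]
The numerator of $\Gamma'$ has degree $4$, and the signs of $\Gamma'$ at $0,\frac13,\frac25,\frac54,\frac32$ are $+,-,+,-,+$. So $\Gamma'$ has exactly four zeros, and the only local minima of $\Gamma$ on $(0,\infty)$ lie in $(\frac13,\frac25)$ and in $(\frac54,\frac32)$.

The numerator of $\Gamma''$ is a cubic in $\sigma^2$, so $\Gamma''$ has exactly one zero between consecutive zeros of $\Gamma'$. Since $\Gamma''(\frac13)>4$ and $\Gamma''(\frac54)>0.2$, the function $\Gamma$ is convex from each of these two points up to the next local minimum. Finally,
\[
\Gamma(\tfrac13)>0.0074,\quad\Gamma'(\tfrac13)>-0.097,\qquad\Gamma(\tfrac54)>0.069,\quad\Gamma'(\tfrac54)>-0.084 .
\]
The two minima are therefore at least $0.0074-0.097/15>0$ and $0.069-0.084/4>0$. \qed

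\end{document}
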